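# The Number of States Needed to Reproduce RMSprop by Two-Time-Scale Extremum Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extremum seeking control (ESC) minimizes an unknown cost from its values by imitating a model-based optimizer. The RMSprop ESC of McNamee and Nili Ahmadabadi needs only two small parameters, but it uses $3n$ states for $n$ parameters and imitates a filtered variant of RMSprop. We determine when RMSprop itself can be imitated. We consider ESCs with an additive almost periodic dither, arbitrary nonlinear demodulation, and gains independent of the dither rate. As the amplitude vanishes, the average system must converge, uniformly on compact sets of states and costs, to a limit with locally Lipschitz coefficients. We show that these limits are exactly the sums of derivatives of functions of the cost. We then find the least number of states with which such an ESC reproduces RMSprop on all radially unbounded $\mathcal C^s$ costs with one stationary point, $s\ge1$. It is $2$ when $n=1$, and $2n+1$ when $n\ge2$ and $s\ge2$. When $n\ge2$ and $s<2$, no finite number suffices. The minimal designs are semiglobally practically stable, the multivariable one under a curvature bound that one further state removes.

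## I. Introduction

Extremum seeking control (ESC) minimizes a cost function using only measurements of its value. A typical design starts from a model-based optimizer, adds a dither of amplitude $a$ and rate $\omega$ to the parameters, and replaces each derivative of the cost by a demodulated measurement. The optimizer is recovered by letting $\omega\to\infty$ and then $a\to0$. This works directly when the optimizer is affine in the derivatives [3]. Otherwise the usual remedy is to pass the estimates through fast filters, which adds a third small parameter and an intermediate time scale [2].

RMSprop is not affine, since it squares the gradient. McNamee and Nili Ahmadabadi [1] proposed an RMSprop ESC (RMSpESC) that filters the gradient estimate before squaring it. They proved practical stability for continuously differentiable costs with the filter rate held fixed, so stability does not need the third parameter. However, the limit of their design is not RMSprop. They attribute this, without proof, to the squared gradient being unavailable from demodulation. This leaves open whether another demodulator, or more states, could remove the mismatch.

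The closest results are constructive. Reference [3] determines which dithers allow linear demodulation of derivatives. Propositions 1 and 2 of [4] apply such demodulation to nonlinear transforms of the cost. Grushkovskaya and Ebenbauer [5] approximate RMSprop on $\mathcal C^2$ costs with $2n$ states, using second-order Lie brackets and gains that grow like $\omega^{2/3}$. We study the setting of [1], where no gain grows with $\omega$, and prove lower bounds that hold for every demodulator.

*Main Contribution*: For ESCs satisfying the almost periodicity and convergence assumptions of Section II, we characterize all possible model-based systems (Theorem 1). We then find the least number of states that reproduces RMSprop, for every dimension and every degree of smoothness $s\ge1$ (Theorem 2). Under the cost assumptions of [1], the mismatch can be removed within this class if and only if $n=1$. For $\mathcal C^2$ costs and $n\ge2$, one state beyond those of RMSprop is necessary and sufficient. Theorem 3 gives the matching designs and their stability conditions.

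*Notation*: We use multi-indices $\alpha,\beta$, with unit multi-indices $\mathbf e_i$. The time average of an almost periodic signal is $\langle\cdot\rangle$. For an integer $s\ge1$, $\mathcal C^s$ is the space of $s$ times continuously differentiable functions on $\mathbb R^n$, with locally uniform convergence of those derivatives. For noninteger $s>1$, it is the closure of the smooth functions in the local Hölder norms of order $s$. That closure contains every function that is locally Hölder of some order above $s$. We write $r=\lfloor s\rfloor$, and $\mathcal P_r$ is the space of polynomials of degree at most $r$.

## II. Problem Statement

Fix $k,\varepsilon,\omega_v>0$ and let $K(v)=k/\sqrt{|v|+\varepsilon}$. Continuous-time RMSprop [6], in the form used in [1], is

$$
\dot\theta_i=-K(v_i)\,\partial_iJ(\theta),\qquad
\dot v_i=\omega_v\big((\partial_iJ(\theta))^2-v_i\big),\qquad i=1,\dots,n. \tag{1}
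$$

**Assumption 1.** The cost $J\in\mathcal C^s$ is radially unbounded and has exactly one stationary point $\theta^*$.

We call such costs *admissible*. For $s=1$ they are the costs of [1]. We do not normalize $\theta^*$ or $J(\theta^*)$, since the controller knows neither.

An ESC with $N$ states $x=(\theta,\xi)\in\mathbb R^n\times\mathbb R^{N-n}$ is a family of model-free systems

$$
\dot x=F_a(\omega t,x,y),\qquad y=J\big(\theta+a\,p_a(\omega t)\big). \tag{2}
$$

**Assumption 2.** For each $a\in(0,1]$, the dither $p_a$ is almost periodic with $\|p_a\|\le1$. The map $F_a(\tau,x,y)$ is continuous, and almost periodic in $\tau$ uniformly on compact sets of $(x,y)$.

The dependence on $y$ may be nonlinear, and both the dither and the demodulator may change with $a$. For $\psi\in\mathcal C^s$ define

$$
\Phi_a(x,\psi)=\big\langle F_a\big(\tau,x,\psi(a\,p_a(\tau))\big)\big\rangle . \tag{3}
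$$

The average system of (2) is $\dot x=\Phi_a(x,J(\theta+\cdot))$.

**Assumption 3.** As $a\to0$, $\Phi_a$ converges uniformly on compact subsets of $\mathbb R^N\times\mathcal C^s$. The limit $\Phi$ is locally Lipschitz on $\mathbb R^N\times\mathcal P_r$.

This assumption expresses the absence of an intermediate time scale. For instance, it forbids hiding a third small parameter by giving a filter the rate $1/a$. The RMSpESC, with a demodulation signal proportional to $1/a$, satisfies it for $s=1$. The *model-based system* is

$$
\dot x=\Phi\big(x,J(\theta+\cdot)\big). \tag{4}
$$

**Definition 1.** An ESC satisfying Assumptions 2 and 3 is *exact on $\mathcal C^s$* if the following holds for every admissible $J$ and every $(\theta_0,v_0)\in\mathbb R^n\times\mathbb R^n_{\ge0}$. Some solution of (1) from $(\theta_0,v_0)$ and some solution of (4) have the same $\theta$ component on an interval $[0,T]$ with $T>0$.

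The definition is deliberately weak, which strengthens the lower bounds. The time $T$ and the initial auxiliary state may depend on the whole cost function, and $v$ need not be one of the states. Our designs agree with (1) for all time and are initialized from a single value of the cost.

## III. Exact RMSprop Extremum Seeking Control

We first determine what demodulation can produce.

**Theorem 1.** *Let $s\ge1$, and let $\Phi:\mathbb R^N\times\mathcal C^s\to\mathbb R^N$ be locally Lipschitz on $\mathbb R^N\times\mathcal P_r$. Then $\Phi$ is the limit of an ESC satisfying Assumptions 2 and 3 if and only if*

$$
\Phi(x,\psi)=\sum_{|\alpha|\le r}\partial_z^\alpha\big[f_\alpha(x,\psi(z))\big]\Big|_{z=0}, \tag{5}
$$

*where each $f_\alpha(x,y)$ is continuous together with its $y$-derivatives up to order $|\alpha|$. In particular, a component of such a limit that depends on the cost only through $J$ and $\nabla J$ is affine in $\nabla J$.*

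Sufficiency is essentially the construction of [3], [4]. Take $p_i(\tau)=n^{-1/2}\sin(\nu_i\tau)$ with rationally independent $\nu_i$. The monomials in $p$ are linearly independent, so inverting their Gram matrix gives almost periodic signals $m_\alpha$, with $m_0=1$, such that

$$
\langle m_\alpha p^\beta\rangle=\alpha!\,\delta_{\alpha\beta}\qquad(|\beta|\le|\alpha|). \tag{6}
$$

All designs below use these signals. The new part of Theorem 1 is necessity. Its proof also gives a quantitative form of the remark in [1] about the squared gradient, valid at every amplitude.

**Proposition 1.** *Under Assumption 2, fix $a$, $x$ and one component of $\Phi_a$. Let $Y,G,L>0$, and consider $\psi(z)=y+gz_1+Hz_1^2/2$ on the box $|y-y_0|\le Y$, $|g|\le G$, $|H-H_0|\le L$. Then*

$$
\max_{\rm box}\big|\Phi_a(x,\psi)-g^2\big|\ \ge\ \Big(\frac1{YL}+\frac2{G^2}\Big)^{-1}. \tag{7}
$$

*Some demodulator attains the error $\min\{YL,G^2/2\}$ as $a\to0$, so (7) is sharp within a factor of two.*

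These statements do not yet limit what an ESC can do, because auxiliary states can supply information that demodulation alone cannot. The main result accounts for them.

**Theorem 2.** *Let $N_{\min}(n,s)$ be the least number of states of an ESC that satisfies Assumptions 2 and 3 and is exact on $\mathcal C^s$. For all $k,\varepsilon,\omega_v>0$,*

$$
N_{\min}(n,s)=
\begin{cases}
2, & n=1,\ s\ge1,\\
\infty, & n\ge2,\ 1\le s<2,\\
2n+1, & n\ge2,\ s\ge2.
\end{cases} \tag{8}
$$

*In the second case, every such ESC fails on some separable admissible cost, from an initial condition with $v_0=0$ at which (1) is locally uniquely solvable.*

We now give designs that attain the finite values. For $n=1$, the squared derivative can be read from the decrease of the cost, since $\dot J=-K(v)(J')^2$. Define

$$
S(v)=\frac1{\omega_v}\int_0^vK(u)\,du,\qquad
Q(v)=\frac1{\omega_v}\int_0^vK(u)^2\,du .
$$

The map $S$ is a $\mathcal C^1$ diffeomorphism of $\mathbb R$. Along (1), the derivative of $w=J+S(v)$ contains no gradient. Sums of this type serve as Lyapunov functions in [9, Prop. 2]. We use $w$ as a state:

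$$
\dot\theta=\frac{m_1(\omega t)}a\,Q(\hat v),\qquad
\dot w=-K(\hat v)\hat v,\qquad \hat v=S^{-1}(w-y). \tag{9}
$$

For $n\ge2$, the decrease of the cost reveals only a weighted sum of the squares. We separate them using the identity

$$
\partial_i^2\big[(J-\hat y)^2/2\big]=(\partial_iJ)^2+(J-\hat y)\,\partial_i^2J
$$

and a state $\hat y$ that stays equal to $J$. With $\lambda>0$ and $\hat q_i=m_{2\mathbf e_i}(\omega t)(y-\hat y)^2/(2a^2)$, the design is

$$
\begin{aligned}
\dot\theta_i&=-K(v_i)\,m_{\mathbf e_i}(\omega t)\,y/a,\\
\dot v_i&=\omega_v(\hat q_i-v_i),\\
\dot{\hat y}&=(\lambda+h)(y-\hat y)-\textstyle\sum_iK(v_i)\hat q_i,\\
\dot h&=\lambda\big(\textstyle\sum_iK(v_i)\,m_{2\mathbf e_i}(\omega t)\,y/a^2-h\big).
\end{aligned} \tag{10}
$$

The *reduced design* sets $h\equiv0$ and omits the last equation, leaving $2n+1$ states.

The state $\hat y$ is the familiar washout filter [10] with a feedforward term added. Correcting a filter by the predicted change of its input is also the idea behind Hessian-corrected momentum [11]. Applying it to the cost instead of the gradient makes the number of extra states independent of $n$.

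Semiglobal practical uniform asymptotic stability (sGPUAS) is defined in the Appendix. It is always meant with respect to $(a,\omega^{-1})$.

**Theorem 3.** *Design (9) satisfies Assumptions 2 and 3 for $s\ge1$, and both versions of (10) satisfy them for $s\ge2$. Let $J$ be admissible.*

*(i) If $n=1$ and $J\in\mathcal C^1$, the model-based system of (9) is (1) in the coordinates $w=J(\theta)+S(v)$. System (9) is sGPUAS to $(\theta^*,J(\theta^*))$.*

*(ii) If $J\in\mathcal C^2$, then for either version of (10), every model-based solution with $\hat y(0)=J(\theta(0))$ has $(\theta,v)$ solving (1) for all $t\ge0$.*

*(iii) If $J\in\mathcal C^2$, then for every $\lambda>0$ system (10) is sGPUAS to $(\theta^*,0,J(\theta^*),h^*)$, where $h^*=k\varepsilon^{-1/2}\sum_i\partial_i^2J(\theta^*)$. The reduced design is sGPUAS to $(\theta^*,0,J(\theta^*))$ provided that*

$$
\lambda>k\varepsilon^{-1/2}\sup_\theta\sum_i\max\{\partial_i^2J(\theta),0\}.
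$$

## IV. Lower Bound and Stability Proofs

At each instant, a demodulator depends on the Taylor coefficients of the cost through one linear form, so it is a ridge function of them. Algebraic relations among ridge directions give differential equations for all superpositions. This principle underlies the Vostrecov–Kreines theorem (see [7]) and John's equation [8]. We solve the equations it produces here.

Throughout, $\chi$ is a smooth function supported in the unit ball and equal to one near the origin.

### A. The possible model-based systems

*Proof of Theorem 1.* For sufficiency take $F_a=\sum_\alpha a^{-|\alpha|}m_\alpha(\tau)f_\alpha(x,y)$. Expand $z\mapsto f_\alpha(x,\psi(z))$ to order $|\alpha|$ and evaluate at $z=ap(\tau)$. The remainder is $o(a^{|\alpha|})$, uniformly on compact sets of $(x,\psi)$. Averaging with (6) gives (5).

We prove necessity in three steps.

*Step 1: only the Taylor polynomial matters.* Each $\Phi_a$ is continuous, so $\Phi$ is continuous by Assumption 3. By (3), functions that agree near $0$ give the same value of $\Phi$.

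Let $\psi$ be smooth, with Taylor polynomial $\psi_r\in\mathcal P_r$. The function $\chi(\cdot/\delta)(\psi-\psi_r)$ has $\mathcal C^s$ norm $O(\delta^{r+1-s})$. Subtracting it from $\psi$ leaves a function equal to $\psi_r$ near $0$. Letting $\delta\to0$ gives $\Phi(x,\psi)=\Phi(x,\psi_r)$. By density this holds for all $\psi\in\mathcal C^s$.

*Step 2: differential equations in the coefficients.* Fix $x$, write $\psi(z)=\sum_{|\alpha|\le2r}c_\alpha z^\alpha$, and let $D_\alpha=\partial/\partial c_\alpha$. For fixed $z$ and a continuous function $f$ of one variable, the function $U(c)=f(\sum c_\alpha z^\alpha)$ satisfies

$$
D_\alpha D_\beta U=D_0D_{\alpha+\beta}U\qquad(|\alpha|,|\beta|\le r) \tag{11}
$$

in the sense of distributions. For smooth $f$ this is the identity $z^\alpha z^\beta=z^{\alpha+\beta}$, and the general case follows by approximation.

Equation (11) is preserved by integration in $\tau$ and by locally bounded pointwise limits. It therefore holds for $\Phi_a$ and for $\Phi$. By Step 1, we may regard $\Phi$ as a function of $(c_\alpha)_{|\alpha|\le r}$ and set $D_\alpha=0$ for $|\alpha|>r$. Induction then gives

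$$
D_{\alpha_1}\cdots D_{\alpha_j}\Phi=D_0^{\,j-1}D_{\alpha_1+\dots+\alpha_j}\Phi \tag{12}
$$

for any multi-indices $\alpha_1,\dots,\alpha_j$.

*Step 3: solving the equations.* Write $y=c_0$, and let $c'$ denote the remaining coefficients. By (12), all derivatives of order $r+1$ in $c'$ vanish. Hence $\Phi$ is a polynomial of degree at most $r$ in $c'$. Its coefficients are linear combinations of its values at finitely many fixed points $c'$, so they are locally Lipschitz in $(x,y)$.

Let $b_0(x,y)$ be the constant term, and let $b_\alpha(x,y)$ be the coefficient of the monomial $c_\alpha$, $\alpha\ne0$. Compare constant terms in (12), with all $\alpha_l\neq0$ and $\alpha=\sum\alpha_l$. The derivative $D_{\alpha_1}\cdots D_{\alpha_j}\Phi$ at $c'=0$ equals $\partial_y^{j-1}b_\alpha$, and it is zero if $|\alpha|>r$.

Every $\alpha$ with $|\alpha|\ge j$ is a sum of $j$ nonzero multi-indices. Thus the distributions $\partial_y^{j-1}b_\alpha$, $j\le|\alpha|$, are locally Lipschitz functions, and so they are classical derivatives.

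Put $u=\psi_r-y$, and let $[u^j]_\alpha$ be the coefficient of $z^\alpha$ in $u^j$. Taylor's formula in $c'$ reads

$$
\Phi=b_0(x,y)+\sum_{1\le|\alpha|\le r}\ \sum_{j=1}^{|\alpha|}\frac{\partial_y^{j-1}b_\alpha(x,y)}{j!}\,[u^j]_\alpha . \tag{13}
$$

By the chain rule, this is (5) with $f_0=b_0$ and $f_\alpha=\frac1{\alpha!}\int_0^yb_\alpha(x,y')\,dy'$.

Finally, suppose a component does not depend on the $c_\alpha$ with $|\alpha|\ge2$. Then the corresponding $b_\alpha$ vanish identically, and (13) is affine in the gradient. ∎

*Proof of Proposition 1.* The argument of Step 2, applied to this three-parameter family, shows that $E=\Phi_a-g^2$ satisfies $E_{gg}-2E_{yH}=-2$ in distributions. By mollifying and passing to the limit, we may assume that $E$ is smooth. Let $M$ be the maximum of $|E|$ on the box.

Multiply the equation by $G-|g|$ and integrate over the box. The right side has absolute value $8YLG^2$. Since

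$$
\int_{-G}^G E_{gg}\,(G-|g|)\,dg=E|_{g=G}-2E|_{g=0}+E|_{g=-G},
$$

the first term contributes at most $16YLM$. The integral of $E_{yH}$ over $(y,H)$ is an alternating sum of four corner values, so the second term contributes at most $8G^2M$. Hence $8YLG^2\le(16YL+8G^2)M$, which is (7).

The constant estimate $G^2/2$ has error $G^2/2$. By Theorem 1, the quantity

$$
\partial_1^2\big[(\psi-y_0)^2/2\big](0)-H_0(\psi(0)-y_0)=g^2+(y-y_0)(H-H_0)
$$

is also attainable, and its error is $YL$. ∎

### B. The number of states

We use the following facts about locally Lipschitz maps [12, Ch. 3].

- **F1.** They are differentiable almost everywhere.
- **F2.** If such a function vanishes almost everywhere on a measurable set, then so does its gradient.
- **F3.** Such a map from $\mathbb R^n$ to $\mathbb R^n$ sends null sets to null sets. It also sends the set where its Jacobian determinant vanishes to a null set. Such a map from $\mathbb R^q$ to $\mathbb R^n$ with $q<n$ has null image.

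*Proof of Theorem 2.* The upper bounds follow from Theorem 3(i) and (ii). We prove the lower bounds in three parts. In each part the ESC is assumed exact.

**Part 1: $N\ge2n$.** Let $c=(y,c')$ now list the coefficients of a polynomial $\psi$ of degree at most $r+1$, and put $g_i=c_{\mathbf e_i}$.

Every $(\theta,c)$ with $g\ne0$ is the Taylor data of a smooth admissible cost. Indeed, put $\psi_0(z)=y+g^\top z+\|z\|^2/2$ and

$$
J(\theta+z)=\psi_0(z)+\chi(z/\delta)\big(\psi(z)-\psi_0(z)\big).
$$

The correction is supported in $\|z\|\le\delta$ and has gradient $O(\delta)$. For small $\delta$ it neither creates nor removes a stationary point.

Write $\Phi=(-P,\Phi_\xi)$, so that $\dot\theta=-P(x,c)$. Fix $(\theta,c)$ with all $g_i>0$, and fix such a cost. For each $v\in\mathbb R^n_{>0}$, exactness supplies an initial auxiliary state $\xi$, and it satisfies

$$
P_i(\theta,\xi,c)=K(v_i)g_i .
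$$

Let $\Xi(\theta,c)$ be the set of these states. Its image under the locally Lipschitz map $P(\theta,\cdot,c)$ contains an open subset of $\mathbb R^n$. By F3, $N-n\ge n$.

**Part 2: $N\ne2n$ when $n\ge2$.** Suppose $N=2n$. Let $\mathcal D$ be the set of $(x,y)$ at which all coefficients in (13) are differentiable. It has full measure by F1.

For $(x,y)\in\mathcal D$, the derivative of $P_i$ along a solution of (4) with a smooth cost is

$$
\dot P_i=\partial_xP_i\,\Phi+\sum_{|\alpha|\le r}(D_\alpha P_i)\,\dot c_\alpha,
\qquad
\dot c_\alpha=-\sum_{l=1}^n(\alpha_l+1)\,c_{\alpha+\mathbf e_l}P_l .
$$

Here $\alpha_l$ is the $l$th entry of $\alpha$. For fixed $(x,y)$, these expressions are polynomials in $c'$.

Along (1) with $v_i>0$, the gain $K_i=K(v_i)$ obeys

$$
\dot K_i=\frac{\omega_v}2\Big(K_i-\frac{g_i^2+\varepsilon}{k^2}K_i^3\Big).
$$

Along a solution of (4) that reproduces (1), we have $K_i=P_i/g_i$. Therefore, whenever $\xi\in\Xi(\theta,c)$ and $(x,y)\in\mathcal D$,

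$$
g_i^2\dot P_i-g_iP_i\dot g_i=\frac{\omega_v}2\Big(g_i^2P_i-\frac{g_i^2+\varepsilon}{k^2}P_i^3\Big),\qquad i=1,\dots,n. \tag{14}
$$

*Equation (14) holds identically in $c'$ on a set of positive measure.* Let $Z$ be the Borel set of $(x,c)$ such that $(x,y)\in\mathcal D$, $\det\partial_\xi P\ne0$, and (14) holds.

For almost every $(\theta,y)$, the $\xi$ with $(\theta,\xi,y)\notin\mathcal D$ form a null set. Fix such a $(\theta,y)$ and any $c'$ with all $g_i>0$. The image of $\Xi(\theta,c)$ contains an open set, so F3 shows that the section of $Z$ in $\xi$ is not null.

By Fubini's theorem, $Z$ has positive measure. Hence there is a set $\Omega\subset\mathcal D$ of positive measure on which the section of $Z$ in $c'$ has positive measure. A polynomial that vanishes on a set of positive measure is zero. Thus, for $(x,y)\in\Omega$, equation (14) holds for all $c'$, and $\det\partial_\xi P$ is a nonzero polynomial in $c'$.

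*The form of $P$.* Setting $g_i=0$ in (14) gives $P_i=0$. So on $\Omega$, the coefficients $b_0$ and $b_\alpha$, $\alpha\ne\mathbf e_i$, in the expansion (13) of $P_i$ vanish.

Apply F2 repeatedly. Every coefficient of $P_i$ other than that of $g_i$ vanishes almost everywhere on $\Omega$, together with its gradient in $(x,y)$. After removing a null set from $\Omega$, we have

$$
P_i=\kappa_i(x,y)\,g_i
$$

on $\Omega$, and the first derivatives of the two sides agree there. Here $\kappa_i$ is the locally Lipschitz coefficient of $g_i$.

It follows that $\partial_\xi\kappa$ is invertible on $\Omega$. By F2, each $\kappa_i$ is then nonzero almost everywhere on $\Omega$.

*The contradiction.* We have $\dot y=-\sum_l\kappa_lg_l^2$. Dividing (14) by $g_i^3$ gives

$$
\partial_\xi\kappa_i\,\Phi_\xi-\sum_l(\partial_{\theta_l}\kappa_i)\kappa_lg_l-(\partial_y\kappa_i)\sum_l\kappa_lg_l^2
=\frac{\omega_v}2\Big(\kappa_i-\frac{g_i^2+\varepsilon}{k^2}\kappa_i^3\Big). \tag{15}
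$$

Since $\partial_\xi\kappa$ is invertible, $\Phi_\xi$ depends on $c'$ only through $g$. Its coefficients $b_\alpha$ with $|\alpha|\ge2$ therefore vanish on $\Omega$. By F2 their $y$-derivatives in (13) vanish almost everywhere on $\Omega$, so $\Phi_\xi$ is affine in $g$ there.

Now take $i=1$ in (15) and compare the coefficients of $g_2^2$ and $g_1^2$:

$$
\kappa_2\,\partial_y\kappa_1=0,\qquad
\kappa_1\,\partial_y\kappa_1=\frac{\omega_v}{2k^2}\kappa_1^3 .
$$

These equations are incompatible with $\kappa_1\kappa_2\ne0$. Hence $N\ge2n+1$.

**Part 3: no $N$ suffices when $n\ge2$ and $s<2$.** Here $r=1$, so by (13) the model-based system is

$$
\dot x=b(x,y)+B(x,y)\,g,\qquad y=J(\theta),\quad g=\nabla J(\theta), \tag{16}
$$

with $b$ and $B$ locally Lipschitz. We will place small ripples in two components of the gradient, arranged so that their total effect on $y$ does not depend on how they are divided. RMSprop responds to the division, while (16) can learn it only from its initial state.

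*A space of separable costs.* Choose $\max\{s-1,1/2\}<\gamma<\mu<1$. Let $\mathcal U$ be the set of signals $g:[0,1]\to(1,2)^n$ in the closure of the smooth signals under the $\gamma$-Hölder norm. It is an open subset of a Banach space.

For $g\in\mathcal U$, solve

$$
\dot v_i=\omega_v(g_i^2-v_i),\qquad \dot\theta_i=-K(v_i)g_i,\qquad \dot y_i=-K(v_i)g_i^2, \tag{17}
$$

with $v_i(0)=0$ and $\theta_i(0)=y_i(0)=1+4k/\sqrt\varepsilon$. Put $y=\sum_iy_i$. Then $v_i\ge0$ and $\theta_i,y_i\ge1$ on $[0,1]$, and $\dot\theta_i<0$.

Define $J_i$ on the range of $\theta_i$ by $J_i(\theta_i(t))=y_i(t)$. Then $J_i'(\theta_i(t))=g_i(t)$, so $J_i'$ is positive and $\gamma$-Hölder. Extend $J_i'$ to an odd, locally $\gamma$-Hölder function that is positive on $(0,\infty)$, is eventually constant, and has integral $y_i(1)$ over $[0,\theta_i(1)]$.

The cost $J(\theta)=\sum_iJ_i(\theta_i)$ is admissible, and $(\theta,v)$ solves (1) for it. This solution is unique on $[0,1]$. Indeed, the pairs $(\theta_i,v_i)$ are decoupled. With $\theta_i$ as the independent variable, the equation for $v_i$ is locally Lipschitz in $v_i$, and $t$ follows by integration.

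*Reduction to bounded solutions.* For an integer $R\ge1$, let $\mathcal U_R$ consist of the $g\in\mathcal U$ with the following property. System (16), driven by the signals $g(t)$ and $y(t)$, has a solution on $[0,1/R]$ with $\|x\|\le R$ whose first $n$ components are the $\theta(t)$ of (17).

Exactness gives $\mathcal U=\bigcup_R\mathcal U_R$. Each $\mathcal U_R$ is closed in $\mathcal U$ by the Arzelà–Ascoli theorem. By Baire's theorem, some $\mathcal U_R$ contains a neighborhood of a smooth signal $g$.

Fix this $R$, this $g$, and its solution of (17). Write $K_i(t)=K(v_i(t))$ and $K_i'(t)=K'(v_i(t))<0$, using the smoothness of $K$ on $[0,\infty)$.

*The ripples.* Fix an integer $d>N(1+3\mu)/(1-\mu)$. For $\sigma\in[0,1]^d$, let

$$
\rho_1(t)=1+\frac1d\sum_{l=1}^d\sigma_lt^{l-1}\in[1,2].
$$

Define $V_1,V_2,\rho_2$ by the linear system

$$
\dot V_i=\omega_v\Big(\frac{\rho_i}{K_i}-V_i\Big),\quad V_i(0)=0,\qquad
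\rho_2=3-\rho_1-\sum_{i=1}^2K_i'g_i^2V_i . \tag{18}
$$

Clearly $V_1\ge0$. The scalar linear equation for $V_2$ then has positive forcing, so $V_2\ge0$ and $\rho_2\ge1$. All these functions are smooth, with bounds uniform in $\sigma$.

For large $\Lambda$, put $A=\Lambda^{-\mu}$ and

$$
g_i^\sigma=g_i+A\sqrt{2\rho_i/K_i}\,\sin\Lambda t\quad(i=1,2),\qquad g_i^\sigma=g_i\quad(i>2).
$$

The perturbation has $\gamma$-Hölder norm $O(\Lambda^{\gamma-\mu})$. So $g^\sigma\in\mathcal U_R$ for all $\sigma$ once $\Lambda$ is large. All constants below are independent of $\sigma$ and $\Lambda$.

*The response of RMSprop.* If $\varphi$ has bounded Lipschitz norm, integration by parts shows that the integrals of $\varphi\sin\Lambda t$ and $\varphi\cos2\Lambda t$ over subintervals of $[0,1]$ are $O(1/\Lambda)$. For $i=1,2$,

$$
(g_i^\sigma)^2=g_i^2+A^2\frac{\rho_i}{K_i}+2Ag_i\sqrt{\frac{2\rho_i}{K_i}}\sin\Lambda t-A^2\frac{\rho_i}{K_i}\cos2\Lambda t .
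$$

Also $A^3\le A/\Lambda$, because $\mu>1/2$. Substituting in (17) gives, in turn and uniformly on $[0,1]$,

$$
\begin{aligned}
v_i^\sigma&=v_i+A^2V_i+O(A/\Lambda),\\
K(v_i^\sigma)&=K_i+A^2K_i'V_i+O(A/\Lambda),\\
\theta_1^\sigma&=\theta_1-A^2\int_0^tK_1'g_1V_1\,dt'+O(A/\Lambda),\\
y^\sigma&=y-A^2\int_0^t\sum_{i=1}^2\big(\rho_i+K_i'g_i^2V_i\big)\,dt'+O(A/\Lambda).
\end{aligned} \tag{19}
$$

By (18), the last integrand equals $3$. Hence $y^\sigma-y^{\tilde\sigma}=O(A/\Lambda)$ for any $\sigma,\tilde\sigma$.

The function $t\mapsto\int_0^tK_1'g_1V_1\,dt'$ on $[0,1/R]$ is affine in $\sigma$. It determines $V_1$ on that interval, hence the polynomial $\rho_1$, hence $\sigma$. An injective linear map on $\mathbb R^d$ is bounded below, so there is $c_1>0$ with

$$
\max_{[0,1/R]}|\theta_1^\sigma-\theta_1^{\tilde\sigma}|\ge c_1A^2\|\sigma-\tilde\sigma\|-C_1A/\Lambda . \tag{20}
$$

*The response of the controller.* Let $x^\sigma$ be a solution witnessing $g^\sigma\in\mathcal U_R$. Subtract the integral forms of (16) for $\sigma$ and $\tilde\sigma$, and isolate the term

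$$
\int_0^tB(x^{\tilde\sigma},y^{\tilde\sigma})\,(g^\sigma-g^{\tilde\sigma})\,dt' .
$$

The signals $x^{\tilde\sigma}$ and $y^{\tilde\sigma}$ are uniformly bounded and uniformly Lipschitz in time. This term is therefore $O(A/\Lambda)$ by integration by parts.

The remaining integrand is bounded by a constant times $\|x^\sigma-x^{\tilde\sigma}\|+|y^\sigma-y^{\tilde\sigma}|$. Gronwall's inequality gives

$$
\max_{[0,1/R]}\|x^\sigma-x^{\tilde\sigma}\|\le C_2\big(\|x^\sigma(0)-x^{\tilde\sigma}(0)\|+A/\Lambda\big). \tag{21}
$$

*Counting.* Put $\delta=\Lambda^{-(1-\mu)/2}$, so that $A/\Lambda=A^2\delta^2$. Let $\sigma$ range over the grid of mesh $\delta$ in $[0,1]^d$, which has at least $\delta^{-d}$ points.

Since $\theta_1^\sigma$ is a component of $x^\sigma$, inequalities (20) and (21) show that, for large $\Lambda$, the initial states $x^\sigma(0)$ are pairwise separated by at least

$$
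c_2A^2\delta=c_2\,\delta^{(1+3\mu)/(1-\mu)},\qquad c_2>0 .
$$

A ball of radius $R$ in $\mathbb R^N$ holds only $O(\delta^{-N(1+3\mu)/(1-\mu)})$ such points. As $\Lambda\to\infty$, this contradicts the choice of $d$. So the ESC fails on one of the separable costs constructed from $\mathcal U$. ∎

### C. Exactness and practical stability of the designs

For a given cost, (4) may be only continuous in $\theta$. We therefore use a form of the standard averaging argument that does not need uniqueness of solutions.

**Lemma 1.** *Let Assumptions 2 and 3 hold. Fix $J\in\mathcal C^s$, a compact set $\mathcal X$, and $T>0$. There is a function $\omega^*(a)$ with the following property. Let $x_j$ solve (2) in $\mathcal X$ on $[t_j,t_j+T_j]$, where $T_j\le T$, $a_j\to0$ and $\omega_j\ge\omega^*(a_j)$. Then, along a subsequence, $T_j\to T_\infty$ and $x_j(t_j+\min\{t,T_j\})$ converges uniformly on $[0,T]$. The limit solves (4) on $[0,T_\infty]$.*

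*Proof.* Fix $a$. The right side of (2) is almost periodic in $\tau=\omega t$, uniformly on $\mathcal X$. It is thus bounded and uniformly continuous, and its time averages converge uniformly in the state and the starting time [13].

Divide the time interval into pieces of length $\omega^{-1/2}$ and freeze the state on each piece. For $\omega$ above some $\omega^*(a)$, every solution in $\mathcal X$ then satisfies the integral equation of the average system with error at most $a$.

By Assumption 3, $x_j$ satisfies the integral equation of (4) with an error tending uniformly to zero. The integrals in these equations are uniformly Lipschitz in time. The Arzelà–Ascoli theorem and the continuity of $\Phi$ complete the proof. ∎

The lemma also carries the lower bounds over to (2). If bounded model-free solutions approach an RMSprop parameter trajectory in this limit, then a solution of (4) reproduces that trajectory.

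*Proof of Theorem 3.* Each design has the form used in the sufficiency proof of Theorem 1. The limits computed below are locally Lipschitz in the state and the Taylor coefficients. So Assumptions 2 and 3 hold.

*Exactness.* For (9), we have $(Q\circ S^{-1})'=K\circ S^{-1}$. With $v=S^{-1}(w-J(\theta))$, the model-based system is

$$
\dot\theta=-K(v)J'(\theta),\qquad \dot w=-K(v)v .
$$

Differentiating $S(v)=w-J(\theta)$ gives $K(v)\dot v/\omega_v=K(v)\big((J')^2-v\big)$. This is (1), and the computation is reversible.

For (10), put $e=J(\theta)-\hat y$ and $\Delta=\sum_iK(v_i)\partial_i^2J(\theta)$. The limiting average of $\hat q_i$ is $(\partial_iJ)^2+e\,\partial_i^2J$. The squared gradients cancel in $\dot e$, and the model-based system becomes

$$
\begin{aligned}
\dot\theta_i&=-K(v_i)\partial_iJ, &
\dot v_i&=\omega_v\big((\partial_iJ)^2+e\,\partial_i^2J-v_i\big),\\
\dot e&=(\Delta-h-\lambda)e, &
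\dot h&=\lambda(\Delta-h).
\end{aligned} \tag{22}
$$

The reduced design has $h\equiv0$ in place of the last equation. In both versions, $e(0)=0$ implies $e\equiv0$, and then $(\theta,v)$ solves (1).

Solutions of (1) are bounded, because $J$ is nonincreasing and each $v_i$ is a stable filter with bounded input. They therefore exist for all $t\ge0$, as does $h$, a stable filter of the bounded signal $\Delta$. This proves (ii) and the first claim of (i).

*Stability of the model-based systems.* Along (22), $J(\theta)$ is nonincreasing, so $\theta$ stays in a compact sublevel set. Since $K\le k/\sqrt\varepsilon$, both $\Delta$ and $h$ are bounded, uniformly over bounded sets of initial states. From $\Delta-h=\dot h/\lambda$ we obtain

$$
e(t)=e(0)\exp\Big(\frac{h(t)-h(0)}\lambda-\lambda t\Big).
$$

For the reduced design, the condition on $\lambda$ bounds $\Delta-\lambda$ above by a negative constant. In both cases $|e(t)|\le C|e(0)|\exp(-ct)$, with $C,c>0$ uniform over bounded sets of initial states.

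Consequently $v$ is bounded, solutions exist for all time, and each $K(v_i)$ is bounded below by a positive constant. Thus $\dot J\le-c'\|\nabla J\|^2$ for some $c'>0$, and Assumption 1 gives $\theta\to\theta^*$. The filter equations then give $v\to0$ and, in the full design, $h\to h^*$.

The same chain of estimates gives Lyapunov stability. If the initial state is close to the equilibrium, then $\theta$ stays close to $\theta^*$ because the sublevel sets shrink to that point. Then $e$, $v$ and $h-h^*$ stay small in turn. So the equilibrium is globally asymptotically stable.

With $e$ and $h$ deleted, this argument needs only $J\in\mathcal C^1$ and applies to (1). The homeomorphism $(\theta,v)\mapsto(\theta,J(\theta)+S(v))$ transfers the conclusion to the model-based system of (9).

*Stability of the model-free systems.* Write $|x|$ for the distance to the equilibrium. For a continuous autonomous system, global asymptotic stability implies a bound $|x(t)|\le\zeta(|x(0)|,t)$ for all solutions, with $\zeta\in\mathcal{KL}$ [14, Th. 7.12]. We may take $\zeta$ continuous.

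Given $0<2\eta\le R$, choose $T$ with $\zeta(R,T)\le\eta$. Apply Lemma 1 with $\mathcal X=\{|x|\le\zeta(R,0)+\eta\}$. For all small $a$ and all $\omega\ge\omega^*(a)$, every solution of (2) with $|x(t_0)|\le R$ satisfies

$$
|x(t)|<\zeta(|x(t_0)|,t-t_0)+\eta\qquad(t_0\le t\le t_0+T).
$$

Otherwise, stop a sequence of violating solutions at the first time of equality. Lemma 1 then gives a solution of (4) that violates the $\mathcal{KL}$ bound.

In particular $|x(t_0+T)|\le2\eta\le R$. Repeating the estimate on successive intervals gives $|x(t)|\le\zeta(2\eta,0)+\eta$ for all $t\ge t_0+T$. Since $\eta$ is arbitrarily small, this is sGPUAS. ∎

## V. Examples

Both examples are closed-form calculations.

### A. Constant Slope Example

This example shows what exactness preserves. Let $n=1$, and let the cost have constant slope $g>0$ on the region traversed. Starting from $v=0$, RMSprop has $v=g^2(1-\exp(-\omega_vt))$. Its speed is at most $k(1-\exp(-\omega_vt))^{-1/2}$, which is integrable near $t=0$. The distance covered in a fixed time is thus bounded independently of $g$. The model-based system of (9) inherits this bound.

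The model-based RMSpESC instead uses $\dot v=\omega_v(\mathfrak g^2-v)$ and $\dot{\mathfrak g}=\omega_g(g-\mathfrak g)$. Starting from $v=\mathfrak g=0$, we have $\mathfrak g\le\omega_ggt$ and $v\le\omega_v\omega_g^2g^2t^3/3$. Hence $v\le\varepsilon$ up to the time

$$
t_1=\Big(\frac{3\varepsilon}{\omega_v\omega_g^2g^2}\Big)^{1/3}.
$$

By then the parameter has moved at least $kgt_1/\sqrt{2\varepsilon}$. As $g\to\infty$, this distance grows like $g^{1/3}$ while $t_1\to0$. With this initialization, the extra filter removes the slope-independent bound on travel.

### B. Quadratic Example

Take the quadratic cost of [1], with Hessian $\operatorname{diag}(1/2,10)$ and $k=\varepsilon=0.01$. Then $h^*=1.05$. By Theorem 3, the reduced design is exact with five states and is sGPUAS for $\lambda>1.05$.

For $\lambda<1.05$, the coefficient $\Delta-\lambda$ in (22) is positive near the equilibrium, so the reduced model-based system is unstable. The threshold in Theorem 3(iii) is therefore sharp for this design. The full design has six states, as does the RMSpESC for this cost, and it is exact and sGPUAS for every $\lambda>0$.

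## VI. Conclusions

Under Assumptions 2 and 3, demodulation produces exactly the sums of derivatives of functions of the cost. This determines the number of states needed to reproduce RMSprop with two time scales. For the continuously differentiable costs of [1], the mismatch with RMSprop can be removed for one parameter and is unavoidable for two or more. For $\mathcal C^2$ costs and $n\ge2$, the minimum is $2n+1$ states, and no finite amount of extra smoothness lowers it.

Two questions remain open. The impossibility result does not give the size of the smallest tracking error for a given filter bandwidth. We also have not determined whether $2n+1$ states can give both exactness and stability without a curvature bound; our design for that purpose uses $2n+2$.

## Appendix: Practical Stability Definition

**Definition 2.** System (2) is *sGPUAS to $x^*$ with respect to $(a,\omega^{-1})$* if there is $\zeta\in\mathcal{KL}$ with the following property. For all $R,\eta>0$ there is $a^*>0$, and for each $a\in(0,a^*)$ there is $\omega^*>0$, such that for all $\omega\ge\omega^*$ and all $t_0$, every maximal solution with $\|x(t_0)-x^*\|\le R$ exists for all $t\ge t_0$ and satisfies

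$$
\|x(t)-x^*\|\le\zeta\big(\|x(t_0)-x^*\|,\,t-t_0\big)+\eta .
$$

This estimate implies the practical stability, boundedness and attractivity properties used in [1], with the small parameters chosen in the same order.
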